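# Inapproximability of the Information Bottleneck via a Two-View Entropy Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck is a standard objective for learning compressed representations. For a known distribution on alphabets of size $N$, its optimal value lies between $0$ and $\ln N$. Computing this value is NP-hard, but the published bounds only exclude additive errors below $1/N$, and hardness at constant error has been left open. We show that, under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves additive error $\ln N/(\ln\ln N)^{c}$, for an absolute constant $c$. Under Gap-ETH, none achieves error $o(\ln N)$, so the trivial estimate already has the optimal order. Both statements also hold for the Lagrangian form at every fixed trade-off parameter $\beta>1$, and for Wyner's common information. They follow from one entropy inequality for two random views of a secret-shared satisfying assignment. For the privacy funnel, a separate reduction shows that a constant additive error is NP-hard.

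## 1 INTRODUCTION

A useful representation discards most of its input and keeps the part that predicts a target. The information bottleneck (Tishby et al., 1999) turns this requirement into an optimization problem: among all randomized encodings $T$ of an input $X$ with $I(T;X)\le R$, maximize the information $I(T;Y)$ about the target $Y$. It is used for document clustering (Slonim and Tishby, 2000) and for training neural networks (Alemi et al., 2017). The same function describes the limits of source coding with side information (Ahlswede and Körner, 1975).

Closed-form solutions exist in special cases, such as Gaussian variables (Chechik et al., 2005). In general one relies on alternating updates or variational bounds, which need not come close to the global optimum. It is therefore natural to ask how close any efficient method can come, even when it is given the entire joint distribution.

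Bruno and Vaccaro (2026a) recently proved that the problem is NP-hard. Their hardness gap shrinks faster than the inverse alphabet size, so it is compatible with an efficient algorithm that is always accurate to a thousandth of a nat. They ask whether hardness persists at a constant additive error. They raise the same question for the privacy funnel and, in a second paper, for Wyner's common information (Bruno and Vaccaro, 2026b).

We show that all three quantities are hard at constant error. For the bottleneck and the common information we assume ETH, and the unavoidable error turns out to grow almost as fast as the range of the objective. Our **contributions** are as follows:

- In Sections 3.1 and 3.2, we map a 3SAT formula to a pair of random views. If the formula is satisfiable, some latent variable makes the views independent and leaves them a large entropy. If it is far from satisfiable, a linear entropy inequality excludes this for every latent variable.
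- In Sections 3.3 and 3.4, we deduce that the information bottleneck and Wyner's common information cannot be approximated in polynomial time within $\ln N/(\ln\ln N)^c$ under ETH, or within $o(\ln N)$ under Gap-ETH.
- In Section 3.5, we prove that it is NP-hard to decide whether the privacy funnel is zero or exceeds an absolute constant.

## 2 BACKGROUND

We begin with the three quantities and the computational model. We then state the complexity results that our reductions start from, and close with earlier hardness results and the origins of our techniques.

### 2.1 The Information Bottleneck and Its Relatives

All random variables take finitely many values, and all logarithms are natural. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. An **encoder** of $X$ is a random variable $T$, on any finite alphabet, such that $T - X - Y$ is a Markov chain.

**Definition 2.1** (Witsenhausen and Wyner, 1975; Tishby et al., 1999). The **information bottleneck** at rate $R\ge0$ and its **Lagrangian** at $\beta>0$ are
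$$
\mathrm{IB}(R)=\max\{I(T;Y): I(T;X)\le R\},\qquad
\mathcal L_\beta=\min\{I(T;X)-\beta I(T;Y)\},
$$
where $T$ ranges over all encoders.

By the data processing inequality, $\mathcal L_\beta=0$ for $\beta\le1$. Hence only $\beta>1$ is of interest.

**Definition 2.2** (Makhdoumi et al., 2014). For $0\le R\le H(X)$, the **privacy funnel** is
$$
\mathrm{PF}(R)=\min\{I(T;Y): I(T;X)\ge R\},
$$
where $T$ ranges over all encoders.

**Definition 2.3** (Wyner, 1975). The **common information** of $V_1$ and $V_2$ is
$$
C(V_1;V_2)=\min\{I(T;V_1,V_2): I(V_1;V_2\mid T)=0\},
$$
where $T$ may have any joint distribution with $(V_1,V_2)$.

Each mutual information above is an average over posteriors. For example, $I(T;X)=\mathbb E\,D(P_{X\mid T}\|P_X)$ is the Bregman information of the random posterior $P_{X\mid T}$ (Banerjee et al., 2005). To control all encoders, we will prove an inequality for every possible posterior and then average it.

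An instance consists of the joint distribution, given as a table of rational numbers, together with a rational $R$ where applicable. We write $N$ for the larger of the two alphabet sizes. An algorithm has **additive error** $g(N)$ if, for all sufficiently large $N$, it returns a number within $g(N)$ of the optimal value. Returning zero has error $O(\ln N)$ for each of the above quantities when $\beta$ is fixed. The objective of an explicitly given encoder can be evaluated efficiently, so our lower bounds also apply to algorithms that output encoders.

### 2.2 Complexity Assumptions

ETH states that 3SAT on $n$ variables cannot be solved in time $2^{\varepsilon n}$, for some $\varepsilon>0$ (Impagliazzo et al., 2001). Gap-ETH states that, on formulas with $O(n)$ clauses, this holds even for distinguishing satisfiable formulas from those in which every assignment violates a constant fraction of the clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

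From now on, a **formula** is a 3CNF formula with $m$ clauses in which each clause has three distinct variables and each variable occurs between one and five times. It is **far** if every assignment violates at least $\delta m$ clauses.

**Fact 2.4.** For each of the following statements there is a rational $\delta>0$ for which it holds.

1. Distinguishing satisfiable formulas from far formulas is NP-hard.
2. Under ETH, there is a constant $c_0$ such that this cannot be done in time $2^{m/(\ln m)^{c_0}}$.
3. Under Gap-ETH, there is a constant $\varepsilon_0>0$ such that this cannot be done in time $2^{\varepsilon_0 m}$.

This combines the sparsification lemma (Impagliazzo et al., 2001), the PCP theorem with quasi-linear length (Dinur, 2007), and the linear-size reduction to five occurrences per variable (Feige, 1998). For the privacy funnel we use the following.

**Fact 2.5** (Petrank, 1994; Feige et al., 2002). There is a constant $\delta'\in(0,1)$ for which the following is NP-hard. Given a 5-regular graph, decide whether it is 3-colorable or every 3-coloring leaves at least a $\delta'$ fraction of its edges monochromatic.

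All our reductions are deterministic. The randomized versions of the assumptions therefore exclude randomized algorithms as well.

### 2.3 Other Hardness Results

Most earlier work concerns deterministic encoders with $k$ values, which amounts to clustering under the Kullback–Leibler divergence. Chaudhuri and McGregor (2008) give a logarithmic-factor approximation for this problem, and Cicalese and Laber (2018) prove it APX-hard. Such hardness does not automatically pass to Definition 2.1. A randomized encoder may cover the input fractionally and may mix solutions of different rates.

For randomized encoders, Bruno and Vaccaro (2026a) reduce from CLIQUE. They obtain NP-hardness at additive error of order $|\mathcal X|^{-1-\alpha}$ for every $\alpha>0$, where $\mathcal X$ is the input alphabet, and at error of order $|\mathcal X|^{-2}$ for the privacy funnel. Bruno and Vaccaro (2026b) prove NP-hardness for Wyner's common information, again with a gap that vanishes as the alphabets grow.

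Our construction belongs to the family of birthday repetitions introduced by Aaronson et al. (2014). Braverman et al. (2017) analyze such a reduction for densest subgraphs with entropy. Manurangsi (2017) obtains a much larger gap by counting bicliques, and our Lemma 3.3 adapts his count. We pass from bicliques to entropies with conditionally independent copies, as in entropy proofs of Sidorenko-type inequalities (Szegedy, 2014).

These reductions hide a single dense subgraph, which carries a tiny share of the probability mass. It therefore has little effect on a mutual information. We need the good posteriors to average to the *whole* input distribution, and we must write that distribution down without knowing a satisfying assignment. Feige and Kilian (1998) used zero knowledge to solve a related covering problem for the chromatic number. We follow this idea with a small gadget in the style of Kilian et al. (1997) and Ishai et al. (2007), built from additive shares and the pairwise masks of Chaum (1988).

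## 3 A GENERAL INAPPROXIMABILITY RESULT

We first construct the two views and state the entropy inequality. The results for the information bottleneck and the common information then follow by short calculations. The privacy funnel is treated last. Appendix B contains the proofs.

### 3.1 Two Views of a Hidden Solution

The first step replaces the formula by a constraint system whose solutions can be simulated on small sets of variables. The integer $B$ will control the trade-off between instance size and hardness gap. Constants in asymptotic notation never depend on $m$ or $B$.

**Lemma 3.1.** There are absolute constants $\Delta$ and $B_0$ with the following property. Given a formula and an integer $B$ with $B_0\le B\le m$, one can construct in polynomial time a system of $O(m)$ constraints on Boolean variables. Each constraint has at most four variables, and each variable lies in at most $\Delta$ constraints. The variables are partitioned into $\ell=\Theta(m/B)$ groups of size exactly $B$.

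Call a set $Q$ of variables **thin** if it has at most eight variables in each group. For every thin $Q$ there is a distribution $\sigma_Q$ on $\{0,1\}^Q$, exactly computable in time $2^{O(\ell)}\mathrm{poly}(m)$, such that:

- (a) No assignment in the support of $\sigma_Q$ violates a constraint whose variables all lie in $Q$.
- (b) If the formula is satisfiable, there is a random assignment $\omega$ to all variables with $\omega|_Q\sim\sigma_Q$ for every thin $Q$.
- (c) If the formula is far, every assignment violates at least $\delta m$ constraints.

The distributions $\sigma_Q$ are defined whether or not the formula is satisfiable. This lets us define the following distribution for every formula.

**Definition 3.2.** A **literal** is a variable of the constraint system together with a value. A **view** is a sequence of $4\ell$ literals, with four coordinates for each group. Let $\mathcal V$ be the set of all $(2B)^{4\ell}$ views.

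The **view distribution** $P$ of $(V_1,V_2)\in\mathcal V^2$ is sampled in two steps. First, choose the variable in each of the $8\ell$ coordinates independently and uniformly from its group. The chosen variables form a thin set $Q$. Second, draw their values from $\sigma_Q$.

We write
$$
L=4\ell\ln B
$$
for the entropy of the variables chosen in one view. If the formula is satisfiable, the values can be read from $\omega$. Given $\omega$, the two views are then independent and have entropy $L$ each.

### 3.2 An Entropy Inequality for Far Formulas

If two views are independent under some posterior, then the support of that posterior is a product set. We therefore start with product sets. A **rectangle** is a nonempty set $A_1\times A_2$ contained in the support of $P$. Put
$$
\Lambda=\frac{\delta m}{128\,\Delta B^5}.
$$

**Lemma 3.3.** There is an absolute integer constant $K\ge1$ such that, for every far formula, there is a family of at most $e^{Km}$ product sets $C_1\times C_2\subseteq\mathcal V^2$ with the following properties. Each of them has size at most $e^{2L-\Lambda}$, and every rectangle is contained in one of them.

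The bound on the size of each set handles exact independence. The bound on their number allows us to handle dependent views too, at a price linear in their mutual information. Let
$$
t=\lceil 2Km/\Lambda\rceil=\Theta(B^5).
$$

**Proposition 3.4.** Let $(V_1,V_2)\sim P$. For a random variable $T$ jointly distributed with the views, write
$$
s(T)=H(V_1\mid T)+H(V_2\mid T),\qquad i(T)=I(V_1;V_2\mid T).
$$
If the formula is satisfiable, some $T$ has $s(T)=2L$ and $i(T)=0$. If the formula is far, every $T$ satisfies
$$
s(T)\le 2L-\frac\Lambda2+t\cdot i(T).\tag{1}
$$

Inequality (1) is linear in the entropies. Mixing different encoders therefore cannot circumvent it.

### 3.3 Hardness of the Information Bottleneck

We take both views as the input and a random one of them as the target:
$$
X=(V_1,V_2),\qquad Y=(J,V_J),
$$
where $J$ is uniform on $\{1,2\}$ and independent of $X$. Define
$$
R_0=H(X)-2L,\qquad I_0=\frac{H(V_1)+H(V_2)}2-L,\qquad \beta_t=2-\frac2t.
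$$
These numbers depend only on the table $P$ and on the parameters. Every encoder satisfies
$$
I(T;X)-\beta_tI(T;Y)=\underbrace{R_0-\beta_tI_0}_{\text{known}}+\underbrace{\frac{2L-s(T)+t\cdot i(T)}{t}}_{\text{depends on the encoder}}.\tag{2}
$$
By Proposition 3.4, the last term can be made zero for a satisfiable formula. For a far formula it is always at least
$$
\Gamma=\frac{\Lambda}{2t}=\Theta\!\left(\frac m{B^{10}}\right).
$$
The alphabets have $\ln N=\Theta(m\ln B/B)$. A slowly growing $B$ thus makes the instance subexponential in $m$ while keeping $\Gamma$ close to $\ln N$. This gives our main result.

**Theorem 3.5.** Consider the problem of computing $\mathrm{IB}(R)$, or the problem of computing $\mathcal L_\beta$ for any fixed rational $\beta>1$.

1. Under ETH, there is an absolute constant $c$ such that no polynomial-time algorithm has additive error $\ln N/(\ln\ln N)^c$.
2. Under Gap-ETH, no polynomial-time algorithm has additive error $g(N)$, for any function $g(N)=o(\ln N)$.

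The second statement matches the trivial $O(\ln N)$ upper bound in order of growth. The condition $\beta>1$ cannot be weakened, since $\mathcal L_\beta$ vanishes otherwise.

**Remark 3.6.** With $B=m$ the reduction runs in polynomial time. After padding the input alphabet, it shows that additive error $N^{-\varepsilon}$ is NP-hard for both problems and every fixed $\varepsilon>0$.

### 3.4 Common Information as a Special Case

Wyner's common information only admits variables $T$ with $i(T)=0$, and for these $I(T;V_1,V_2)=H(X)-s(T)$. Proposition 3.4 then gives
$$
C(V_1;V_2)\le R_0\ \text{ (satisfiable)},\qquad C(V_1;V_2)\ge R_0+\frac\Lambda2\ \text{ (far)}.\tag{3}
$$

**Corollary 3.7.** Both statements of Theorem 3.5 hold for the problem of computing Wyner's common information.

### 3.5 The Privacy Funnel

The privacy funnel asks for posteriors that are concentrated on $X$ but leave the distribution of $Y$ unchanged. This requirement can express an exact covering condition directly. As a result, no repetition is needed and the reduction has polynomial size.

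**Theorem 3.8.** There are absolute constants $R>0$ and $\varepsilon>0$, with $R$ rational, such that it is NP-hard to distinguish $\mathrm{PF}(R)=0$ from $\mathrm{PF}(R)\ge\varepsilon$. This holds even when $X$ is uniform and each conditional distribution $P_{Y\mid X=x}$ has at most six nonzero entries.

Consequently, unless $\mathrm P=\mathrm{NP}$, the privacy funnel cannot be approximated in polynomial time within additive error $\varepsilon/3$, or within any multiplicative factor.

### 3.6 Limitations and Future Work

Theorem 3.5 and Corollary 3.7 assume ETH or Gap-ETH, which are stronger than $\mathrm P\ne\mathrm{NP}$. We do not prove that a constant error is NP-hard for these quantities. Our bounds also leave room for an algorithm with error $\varepsilon\ln N$ and running time $N^{f(\varepsilon)}$. The common entropy, which Bruno and Vaccaro (2026b) study alongside Wyner's quantity, is not covered. Finally, the results concern worst-case distributions and the constants are large, so they make no prediction about a particular data set.

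## 4 CONCLUSION

We constructed two random views of a secret-shared assignment and proved an entropy inequality that separates satisfiable formulas from far ones. Under ETH, it shows that efficient algorithms for the information bottleneck and for Wyner's common information must make an almost logarithmic additive error. Under Gap-ETH, the error cannot be of smaller order than the range of the objective. For the privacy funnel, a constant error is already NP-hard. Accurate and efficient methods for these objectives must therefore use further structure of the distribution.

## References

Aaronson, S., Impagliazzo, R., and Moshkovitz, D. AM with multiple Merlins. In *Conference on Computational Complexity*, 2014.

Ahlswede, R. and Körner, J. Source coding with side information and a converse for degraded broadcast channels. *IEEE Transactions on Information Theory*, 21(6), 1975.

Alemi, A. A., Fischer, I., Dillon, J. V., and Murphy, K. Deep variational information bottleneck. In *International Conference on Learning Representations*, 2017.

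Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6, 2005.

Braverman, M., Ko, Y. K., Rubinstein, A., and Weinstein, O. ETH hardness for densest-$k$-subgraph with perfect completeness. In *Symposium on Discrete Algorithms*, 2017.

Bruno, R. and Vaccaro, U. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026a.

Bruno, R. and Vaccaro, U. Wyner's common information and the common entropy are NP-hard to compute. arXiv:2610.15402, 2026b.

Chaudhuri, K. and McGregor, A. Finding metric structure in information theoretic clustering. In *Conference on Learning Theory*, 2008.

Chaum, D. The dining cryptographers problem: Unconditional sender and recipient untraceability. *Journal of Cryptology*, 1(1), 1988.

Chechik, G., Globerson, A., Tishby, N., and Weiss, Y. Information bottleneck for Gaussian variables. *Journal of Machine Learning Research*, 6, 2005.

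Cicalese, F. and Laber, E. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.

Dinur, I. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

Dinur, I. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *Electronic Colloquium on Computational Complexity*, TR16-128, 2016.

Feige, U. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.

Feige, U. and Kilian, J. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57(2), 1998.

Feige, U., Halldórsson, M. M., Kortsarz, G., and Srinivasan, A. Approximating the domatic number. *SIAM Journal on Computing*, 32(1), 2002.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. Zero-knowledge from secure multiparty computation. In *Symposium on Theory of Computing*, 2007.

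Kilian, J., Petrank, E., and Tardos, G. Probabilistically checkable proofs with zero knowledge. In *Symposium on Theory of Computing*, 1997.

Makhdoumi, A., Salamatian, S., Fawaz, N., and Médard, M. From the information bottleneck to the privacy funnel. In *IEEE Information Theory Workshop*, 2014.

Manurangsi, P. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *Symposium on Theory of Computing*, 2017.

Manurangsi, P. and Raghavendra, P. A birthday repetition theorem and complexity of approximating dense CSPs. In *International Colloquium on Automata, Languages, and Programming*, 2017.

Petrank, E. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.

Slonim, N. and Tishby, N. Document clustering using word clusters via the information bottleneck method. In *ACM SIGIR Conference*, 2000.

Szegedy, B. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738, 2014.

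Tishby, N., Pereira, F. C., and Bialek, W. The information bottleneck method. In *Allerton Conference on Communication, Control, and Computing*, 1999.

Witsenhausen, H. S. and Wyner, A. D. A conditional entropy bound for a pair of discrete random variables. *IEEE Transactions on Information Theory*, 21(5), 1975.

Wyner, A. D. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

## A OVERVIEW

Appendix B proves the statements of Section 3 in their order of appearance. Apart from elementary properties of entropy, it uses only Facts 2.4 and 2.5.

## B MISSING PROOFS

Section B.1 constructs the constraint system. Sections B.2 and B.3 establish the rectangle bound and the entropy inequality. Section B.4 derives the hardness of the information bottleneck and the common information. Section B.5 treats the privacy funnel and can be read on its own.

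### B.1 Proof of Lemma 3.1

All arithmetic on Boolean variables is over $\mathbb F_2$. Let $\tau=49$, $\mathcal I=\{1,\dots,\tau\}^3$, and $d=|\mathcal I|-1$.

**Construction.** The gadget of a formula variable $v$ consists of $\tau$ **shares** $x_{v,1},\dots,x_{v,\tau}$. Their sum represents the value of $v$.

Consider a clause $c$ on the variables $v_1,v_2,v_3$. Choose bits $b_1,b_2,b_3$ such that $c$ is violated exactly when $\prod_j(v_j+b_j)=1$. For $u\in\mathcal I$ put
$$
f_{c,u}=\prod_{j=1}^3(x_{v_j,u_j}+b_j).
$$
Since $\tau$ is odd,
$$
\sum_{u\in\mathcal I}f_{c,u}=\prod_{j=1}^3\Big(\sum_{k=1}^{\tau}x_{v_j,k}+b_j\Big).\tag{4}
$$

The gadget of $c$ has a **mask** $z_{c,\{u,u'\}}$ for each unordered pair of distinct indices. It also has **partial sums** $y_{c,u,0},\dots,y_{c,u,d}$ for each index $u$. Enumerate $\mathcal I\setminus\{u\}$ as $u^{(1)},\dots,u^{(d)}$. For each $c$ and $u$ we impose the constraints
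$$
y_{c,u,0}=f_{c,u},\qquad y_{c,u,k}=y_{c,u,k-1}+z_{c,\{u,u^{(k)}\}}\quad(1\le k\le d),\qquad y_{c,u,d}=0.\tag{5}
$$
If the partial sums obey the first two kinds of constraint, then the last one is equivalent to
$$
\sum_{u'\ne u}z_{c,\{u,u'\}}=f_{c,u}.\tag{6}
$$
There are $O(m)$ constraints, each on at most four variables. Every variable lies in at most $\Delta=5\tau^2$ of them.

There are between $m$ and $4m$ gadgets, each with at most $g_0$ variables for an absolute constant $g_0$. Let $B_0=2g_0$. Pack whole gadgets into groups of capacity $B$, opening a new group whenever the next gadget does not fit. Every group except the last is at least half full, so $\ell=\Theta(m/B)$. Fill the groups up to size $B$ with dummy variables that appear in no constraint. In all distributions below, the dummies are zero.

**Proof of (c).** Take any assignment, and give each formula variable the sum of its shares. Suppose all constraints (5) of a clause $c$ hold. Summing (6) over $u$ counts every mask twice, so $\sum_uf_{c,u}=0$. By (4), the clause is satisfied. Each violated clause thus has a violated constraint of its own, which proves (c).

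**The distributions $\sigma_Q$.** We say that the index $u$ **owns** the partial sums $y_{c,u,k}$, and that each mask is owned by the lexicographically smaller of its two indices. Let $Q$ be thin. Call $(c,u)$ **touched** if $u$ owns a variable of the gadget of $c$ that belongs to $Q$.

Each gadget lies in one group, so each clause has at most eight touched indices. Let $u_c$ be the first untouched index of $c$. Given values for the shares, the following **completion** assigns all variables of the gadget of $c$:

1. Draw the masks not incident to $u_c$ independently and uniformly. We call these masks free.
2. For each $u\ne u_c$, set $z_{c,\{u,u_c\}}$ so that (6) holds for $u$.
3. Define all partial sums by the first two kinds of constraint in (5).

The completions of different clauses use independent randomness. Let $\sigma_Q$ be the law of the variables in $Q$ when all shares are independent uniform bits and the completion is applied to every clause.

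A variable owned by $u\ne u_c$ is a function of $f_{c,u}$ and the free masks of $c$. Hence each variable of $Q$ depends on $O(1)$ uniform bits. Enumerating these $O(\ell)$ bits computes $\sigma_Q$ exactly in the stated time.

**Proof of (a).** The completion satisfies every constraint except possibly $y_{c,u_c,d}=0$. The variable $y_{c,u_c,d}$ is not in $Q$, because $(c,u_c)$ is untouched.

**Proof of (b).** Fix a satisfying assignment and define $\omega$ as follows. Independently for each $v$, draw its shares uniformly subject to their sum being the value of $v$. Independently for each clause, draw the masks uniformly among the solutions of the equations (6). Then define the partial sums by (5). This definition does not involve $Q$.

By (4), $\sum_uf_{c,u}=0$ for every clause, so any one of its equations (6) follows from the others. After dropping the equation of $u_c$, the solutions are in bijection with the values of the free masks. Thus solutions exist, and the completion samples one uniformly.

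For every thin $Q$, the assignment $\omega$ can therefore be generated by the same completion as $\sigma_Q$. The two processes differ only in the law of the shares.

The values on $Q$ depend on the shares only through those in $Q$ and those in $f_{c,u}$ for touched pairs $(c,u)$. For each formula variable, these are at most $8+5\cdot8=48<\tau$ shares. They are independent and uniform in both processes. Hence $\omega|_Q\sim\sigma_Q$. $\square$

### B.2 Proof of Lemma 3.3

**The family.** A **pattern** is either a single literal or an assignment to a nonempty subset of the variables of one constraint. A view contains a pattern if it contains all its literals. There are $O(m)$ patterns. For a set $Z$ of patterns, let $C(Z)$ be the set of views that contain no pattern outside $Z$.

Given a rectangle $A_1\times A_2$, let $Z_j$ be the set of patterns contained in at least one view of $A_j$. Then $A_j\subseteq C(Z_j)$. Our family consists of all sets $C(Z_1)\times C(Z_2)$ that arise in this way. It has at most $e^{Km}$ members for an absolute integer $K\ge1$. It remains to bound the size of each member.

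**Counting literals.** Two views that occur together under $P$ agree on their common variables. If $Z_1$ contains both literals of a variable, then $Z_2$ contains neither, and conversely. Each variable therefore contributes at most two literals to $Z_1$ and $Z_2$ together, counted with multiplicity.

Call a variable **missing** if it contributes none. Let $r_h$ be the number of missing variables in group $h$, and put $r=\sum_hr_h$. Let $n_{j,h}$ be the number of literals from group $h$ in $Z_j$. Then $n_{1,h}+n_{2,h}\le2(B-r_h)$, and so
$$
n_{1,h}\,n_{2,h}\le(B-r_h)^2\le B^2e^{-2r_h/B}.
$$
Let $D_j\supseteq C(Z_j)$ be the set of views all of whose individual literals lie in $Z_j$. We obtain
$$
|D_1||D_2|=\prod_{h=1}^{\ell}(n_{1,h}\,n_{2,h})^4\le e^{2L-8r/B}.\tag{7}
$$
If $r\ge\delta m/(2\Delta)$, then $8r/B\ge\Lambda$ and we are done. Assume from now on that $r<\delta m/(2\Delta)$.

**Finding forbidden patterns.** Define an assignment $w$ by choosing, for each variable that is not missing, a literal in $Z_1\cup Z_2$. Assign the missing variables arbitrarily. By Lemma 3.1(c), $w$ violates at least $\delta m$ constraints. At least $\delta m/2$ of these have no missing variable.

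A constraint meets at most four groups, and a group meets at most $\Delta B$ constraints. We can therefore greedily select at least $\delta m/(8\Delta B)$ of these violated constraints so that no two meet a common group.

Take a selected constraint and consider the literals that $w$ gives to its variables. Let $\pi_1$ consist of those in $Z_1$, and let $\pi_2$ consist of the rest. Every literal of $\pi_2$ lies in $Z_2$.

Suppose that, for both $j$, the set $\pi_j$ is empty or is a pattern in $Z_j$. Then some view in $A_1$ contains $\pi_1$ and some view in $A_2$ contains $\pi_2$. This pair lies in the support of $P$ and violates the constraint, contradicting Lemma 3.1(a). Hence, for some $j$, the set $\pi_j$ is a nonempty pattern outside $Z_j$ all of whose literals lie in $Z_j$. We assign the constraint to one such side $j$.

**Avoiding the patterns.** A uniformly random view from $D_j$ has independent coordinates, each uniform on at most $2B$ literals. The pattern $\pi_j$ has at most four literals, and the view has four coordinates in every group. So the view contains $\pi_j$ with probability at least $(2B)^{-4}$.

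For different constraints assigned to side $j$, these events are independent, since they involve disjoint groups. A view in $C(Z_j)$ avoids all of them. Multiplying the bounds for the two sides and using (7) gives
$$
|C(Z_1)||C(Z_2)|\le|D_1||D_2|\exp\!\Big(-\frac{\delta m}{8\Delta B}\cdot\frac1{16B^4}\Big)\le e^{2L-\Lambda}.\qquad\square
$$

### B.3 Proof of Proposition 3.4

**Satisfiable formulas.** Draw $\omega$ as in Lemma 3.1(b). Choose the variables of the two views independently of $\omega$, and read their values from $\omega$. By Lemma 3.1(b), the resulting pair has law $P$. Given $\omega$, the views are independent and each is uniform on $B^{4\ell}$ possibilities. Thus $T=\omega$ has $s(T)=2L$ and $i(T)=0$.

**Far formulas.** Let $(U,W)$ be any pair of random views whose law is supported within the support of $P$. We claim that
$$
H(U)+H(W)\le2L-\frac\Lambda2+t\,I(U;W).\tag{8}
$$
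Given $U$, draw $\mathbf W=(W_1,\dots,W_t)$ independently from the conditional law of $W$ given $U$. Given $\mathbf W$, draw $\mathbf U=(U_1,\dots,U_t)$ independently from the conditional law of $U$ given $\mathbf W$.

Each $(U_a,\mathbf W)$ has the law of $(U,\mathbf W)$, so each $(U_a,W_b)$ has the law of $(U,W)$. Hence $\{U_1,\dots,U_t\}\times\{W_1,\dots,W_t\}$ is a rectangle with probability one. It follows that $(\mathbf U,\mathbf W)$ lies in $C_1^t\times C_2^t$ for some member of the family of Lemma 3.3. Counting the possible values gives
$$
H(\mathbf U,\mathbf W)\le Km+t(2L-\Lambda).
$$
On the other hand, $H(U,\mathbf W)=H(U)+tH(W\mid U)$ and $H(\mathbf W)\le tH(W)$. Therefore
$$
\begin{aligned}
H(\mathbf U,\mathbf W)&=H(\mathbf W)+tH(U\mid\mathbf W)\\
&=tH(U,\mathbf W)-(t-1)H(\mathbf W)\\
&\ge tH(U)+t^2H(W\mid U)-t(t-1)H(W)\\
&=t\big(H(U)+H(W)-t\,I(U;W)\big).
\end{aligned}
$$
Dividing by $t$ and using $Km/t\le\Lambda/2$ proves (8).

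For every value of $T$ with positive probability, the posterior of $(V_1,V_2)$ is supported within the support of $P$. Applying (8) to each posterior and averaging gives (1). $\square$

### B.4 Proofs of Theorem 3.5, Remark 3.6, and Corollary 3.7

**The identity (2).** For any encoder, $J$ is independent of $(X,T)$. Hence $I(T;Y)=\frac12\big(I(T;V_1)+I(T;V_2)\big)$. Also, $H(X\mid T)=s(T)-i(T)$. It follows that
$$
I(T;X)=R_0+2L-s(T)+i(T),\qquad I(T;Y)=I_0+\frac{2L-s(T)}2.\tag{9}
$$
Since $1-\beta_t/2=1/t$, this gives (2). Note that $t\ge2$, so $1\le\beta_t<2$. Also $R_0\ge0$, because the chosen variables alone have entropy $2L$.

Write $\theta=R_0-\beta_tI_0$. For a satisfiable formula, Proposition 3.4 and (9) give an encoder with $I(T;X)=R_0$ and $I(T;Y)=I_0$. For a far formula, every encoder satisfies
$$
I(T;X)-\beta_tI(T;Y)\ge\theta+\Gamma.\tag{10}
$$

**The constrained form.** Choose a rational $R\in[R_0,R_0+\Gamma/2]$. For a satisfiable formula, $\mathrm{IB}(R)\ge I_0$. For a far formula, (10) shows that every encoder with $I(T;X)\le R$ has $\beta_tI(T;Y)\le\beta_tI_0-\Gamma/2$. Hence $\mathrm{IB}(R)\le I_0-\Gamma/4$.

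**The Lagrangian at a fixed $\beta>1$.** Put $\kappa=\min\{1,\beta-1\}$. Define a new target $Y'$ by an independent choice among three cases with disjoint output alphabets:
$$
Y'=\begin{cases}X&\text{with probability }(1-\kappa)/\beta,\\ Y&\text{with probability }\kappa\beta_t/\beta,\\ \bot&\text{otherwise.}\end{cases}
$$
The first two probabilities sum to $(1+\kappa(\beta_t-1))/\beta\le(1+\kappa)/\beta\le1$, so this is well defined. Every encoder satisfies
$$
I(T;X)-\beta I(T;Y')=\kappa\big(I(T;X)-\beta_tI(T;Y)\big).
$$
For the pair $(X,Y')$ we therefore have $\mathcal L_\beta\le\kappa\theta$ if the formula is satisfiable, and $\mathcal L_\beta\ge\kappa\theta+\kappa\Gamma$ if it is far.

**The common information.** By (3), the two cases are separated by $\Lambda/2\ge\Gamma$.

**Cost of the reduction.** In each of the three problems, the two cases lie on opposite sides of a known interval of length $\Omega(\Gamma)=\Omega(m/B^{10})$. The alphabet size satisfies $|\mathcal V|\le N\le4|\mathcal V|^2$, so $\ln N=\Theta(m\ln B/B)$.

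By Lemma 3.1, the table can be written exactly in time $2^{O(m\ln B/B)}\mathrm{poly}(m)$. The entropies defining $R_0$ and $I_0$ can be evaluated to any inverse-polynomial precision in $m$ within the same bound. This suffices to choose $R$ and to locate the interval.

Hence a polynomial-time algorithm whose error on these instances is $o(m/B^{10})$ distinguishes satisfiable formulas from far ones, for all large $m$, in time
$$
2^{a\,m\ln B/B}\,\mathrm{poly}(m).\tag{11}
$$
The constant $a$ depends on the algorithm but not on $B$.

**Under ETH.** Take $B=\lceil(\ln m)^{c_0+1}\rceil$. Then (11) is $2^{o(m/(\ln m)^{c_0})}$. For large $m$ we have $\ln N\le m$ and $\ln\ln N=(1+o(1))\ln m$. With $c=10c_0+11$,
$$
\frac{\ln N}{(\ln\ln N)^c}=O\!\left(\frac m{(\ln m)^{10c_0+11}}\right)=o\!\left(\frac m{B^{10}}\right).
$$
An algorithm with this error would contradict Fact 2.4(2).

**Under Gap-ETH.** Choose a constant $B\ge B_0$ with $a\ln B/B<\varepsilon_0$. Then $\ln N=\Theta(m)$, so an error $g(N)=o(\ln N)$ is $o(m/B^{10})$. The running time (11) would contradict Fact 2.4(3). This proves Theorem 3.5 and Corollary 3.7.

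**Under $\mathrm P\ne\mathrm{NP}$.** Take $B=m$. The reduction then runs in polynomial time, and the gap is $\Omega(m^{-9})$. Replace $X$ by $(X,Z)$, where $Z$ is independent of everything else and uniform on $m^{\lceil10/\varepsilon\rceil}$ symbols.

This changes neither $\mathrm{IB}(R)$ nor $\mathcal L_\beta$. Indeed, an encoder may ignore $Z$, and every encoder $T$ of $(X,Z)$ is also an encoder of $X$ with $I(T;X)\le I(T;X,Z)$. After padding, $N^{-\varepsilon}\le m^{-10}$. Remark 3.6 now follows from Fact 2.4(1). $\square$

### B.5 Proof of Theorem 3.8

**Construction.** Let $G=(V,E)$ be a 5-regular graph as in Fact 2.5. Call the elements of $V\cup E$ **objects**, and let $M=|V|+|E|=\frac75|E|$ be their number. Three objects are **attached** to an edge $e=uv$, namely $u$, $v$, and $e$ itself.

Let $X=(O,A)$ be uniform on $(V\cup E)\times\mathbb Z_3$. Given $X=(o,a)$, the variable $Y$ equals $(e,a)$ with probability $1/10$ for each edge $e$ to which $o$ is attached. With the remaining probability $\lambda_o$, it equals $o$. Thus $\lambda_o=1/2$ for vertices and $\lambda_o=9/10$ for edges. Each conditional distribution has at most six nonzero entries, and
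$$
P_Y(o)=\frac{\lambda_o}M,\qquad P_Y(e,a)=\frac1{10M}.
$$
Put $\eta=\delta'/1400$, fix a rational $R\in[\ln3-\eta/2,\ \ln3]$, and let $\varepsilon=\eta/8$.

**Colorable graphs.** Take a proper coloring $\chi:V\to\mathbb Z_3$. Extend it by giving each edge the color used by neither endpoint. Let $T=A-\chi(O)$. This is a function of $X$ that is uniform and independent of $O$. In particular, $I(T;X)=\ln3\ge R$.

Given $T$, the three objects attached to any edge carry three different values of $A$. Each symbol $(e,a)$ therefore has conditional probability $1/(10M)$, and each symbol $o$ has conditional probability $\lambda_o/M$. Hence $I(T;Y)=0$ and $\mathrm{PF}(R)=0$.

**Graphs that are far from colorable.** Let $q$ be any distribution of $X$, and let $q_Y$ be the distribution of $Y$ that it induces. Write $p_{o,a}=Mq(o,a)$ and $p_o=\sum_ap_{o,a}$. Let $h_o$ be the entropy of $A$ given $O=o$ under $q$, with $h_o=0$ if $p_o=0$.

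The function $\psi(x)=x\ln x-x+1$ is nonnegative, decreasing on $[0,1]$, and increasing on $[1,\infty)$. Direct calculation gives
$$
D(q\|P_X)=\ln3+\frac1M\sum_o\big(\psi(p_o)-p_oh_o\big)
$$
and
$$
D(q_Y\|P_Y)=\frac1M\sum_o\lambda_o\psi(p_o)+\frac1{10M}\sum_{e=uv}\sum_a\psi(p_{u,a}+p_{v,a}+p_{e,a}).
$$
Since $\lambda_o\ge1/2$, these identities imply
$$
M\big(4D(q_Y\|P_Y)-D(q\|P_X)+\ln3\big)\ge\sum_{v\in V}\big(\psi(p_v)+p_vh_v\big)+\frac25\sum_{e=uv}\sum_a\psi(p_{u,a}+p_{v,a}+p_{e,a}).\tag{12}
$$
All terms on the right are nonnegative.

Color each vertex $v$ with a value $\chi(v)$ that maximizes $p_{v,a}$. Call $v$ **good** if $\psi(p_v)+p_vh_v<1/200$. Since $\psi(0.9)>1/200$, a good vertex has $p_v>0.9$, and hence $h_v<1/180$. The largest probability of a distribution with entropy $h_v$ is at least $e^{-h_v}>0.99$. So a good vertex has $p_{v,\chi(v)}>0.89$.

The coloring $\chi$ has at least $\delta'|E|$ monochromatic edges. Each of them accounts for at least $1/1000$ on the right of (12):

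- If an endpoint is not good, the edge receives one fifth of that vertex's term, which is at least $1/1000$.
- If both endpoints are good, the edge's own term for their common color is at least $\frac25\psi(1.78)>1/1000$.

Every vertex has five edges, so no term is overcharged. We conclude that, for every $q$,
$$
4D(q_Y\|P_Y)-D(q\|P_X)+\ln3\ge\frac{\delta'|E|}{1000M}=\eta.
$$
Apply this to the posteriors $q=P_{X\mid T}$ of an arbitrary encoder. By the Markov property, $q_Y=P_{Y\mid T}$. Averaging gives
$$
4I(T;Y)\ge I(T;X)-\ln3+\eta.
$$
If $I(T;X)\ge R$, the right side is at least $\eta/2$. Hence $\mathrm{PF}(R)\ge\eta/8=\varepsilon$, and Fact 2.5 completes the proof. $\square$
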